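# Maximum Weight Matching in Cubic Time Without Augmenting Paths

Claude

*Autonomous unpublished manuscript*

**Abstract.** The maximum weight matching problem asks for disjoint edges of a graph whose total weight is as large as possible. Gabow and Lawler showed that it can be solved in time $O(V^3)$ on a graph with $V$ vertices and real weights, counting arithmetic operations at unit cost. A short, self-contained proof is given here. It uses Edmonds' blossoms and dual variables, but no augmenting paths. Vertices are inserted two at a time, and after each insertion everything inserted so far is shrunk into one blossom. The matching is read off once, at the end. For even integer weights, all arithmetic is on integers.

**1. Introduction.** Suppose students are to share double rooms, and each possible pair of roommates has a compatibility score. Finding the assignment with the best total score is a maximum weight matching problem.

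Edmonds [3,4] solved the problem in polynomial time. Gabow [5] and Lawler [9] implemented his method in time $O(V^3)$. The most compact complete account I know is Schrijver's [10, §§26.2–26.3]; see also Gabow's later review [7, §2]. All of these maintain a matching, grow alternating trees relative to it, and enlarge it along augmenting paths.

This paper proves the same bound, deterministically and for arbitrary real weights, from a different induction hypothesis: *the vertices inserted so far form a single blossom*. Such a blossom encodes an optimum matching for every choice of one omitted vertex, so the algorithm need not commit to any of them. This has three consequences.

- There is no current matching and no augment step. The theory of augmenting paths and the cardinality algorithm are not needed.
- Blossoms have no bases or stems, and are never rematched. A search has one tree, which needs no root.
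- A search can end in only one way, and optimality is checked once, for a single blossom.

The edge data structure is also small. Each blossom gets one array, written when the blossom is formed and never updated, and each outermost blossom keeps one edge.

The ingredients are not new. Blossoms, dual variables, and the grow, shrink and expand steps are due to Edmonds. The form of the dual variables, and the storage of a blossom as a bare cycle, follow [10]. Recording edges of least slack is the idea behind the cubic bounds in [5,9,10]. Restoring optimality by a single search is known from sensitivity analysis [1]. The closest earlier idea is that of one dual solution serving all vertex-deleted subgraphs, which appears in work of Gabow [6], Cygan, Gabow and Sankowski [2], and Gabow and Sankowski [8]. What I have not seen elsewhere is the use of this structure as the sole invariant between searches, in place of a matching.

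Section 2 puts the problem in a convenient form. Section 3 shows that a single blossom solves it. Section 4 gives the search, and Section 5 its data structure. Sections 6 and 7 treat exactness of the arithmetic and running time. No outside result is used.

**2. Preliminaries.** We begin with a standard reduction. A *matching* is a set of pairwise disjoint edges. It is *perfect on* a set $S$ if the vertices it covers are exactly those of $S$. An edge *leaves* $S$ if exactly one of its ends is in $S$.

Let $G$ be the given graph, with $V$ vertices and edge weights $w$. Add a vertex $r$, and one further vertex if $V$ is odd. Let $K$ be the complete graph on the resulting vertices. Their number $n\le V+2$ is odd. Give an edge $e$ the *cost* $c(e)=-w(e)$ if it is an edge of $G$ with positive weight, and $c(e)=0$ otherwise.

Every matching $N$ of $G$ extends to a perfect matching on $K-r$ of cost at most $-w(N)$. Conversely, dropping the zero-cost edges from a perfect matching $M$ on $K-r$ leaves a matching of $G$ with weight $-c(M)$. So it suffices to find a minimum cost perfect matching on $K-r$.

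**3. Blossoms.** This section describes what the algorithm builds, and how the answer is obtained from it.

**Definition 1.** A single vertex is a *blossom*. Let $B_1,\dots,B_k$ be disjoint blossoms, with $k\ge3$ odd, and let edge $e_i$ join $B_i$ to $B_{i+1}$, with indices modulo $k$. Then $B_1\cup\dots\cup B_k$ is a *proper blossom*, with *children* $B_1,\dots,B_k$ and *cycle* $e_1,\dots,e_k$.

Every blossom has an odd number of vertices.

**Definition 2.** A *structure* on a set $U$ of vertices of $K$ is a partition of $U$ into blossoms, called *nodes*, with a real number $y(B)$ for each node and each descendant of a node. The *slack* of an edge $e$ within $U$ is
$$s(e)=c(e)-\sum_{B:\ e\text{ leaves }B}y(B),$$
and $e$ is *tight* if $s(e)=0$. We require:

- **(A)** Every edge within $U$ has $s(e)\ge0$.
- **(B)** Every proper blossom has $y(B)\ge0$, and the edges of its cycle are tight.

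A structure has fewer than $n/2$ proper blossoms, since each has at least three children. Writing $\pi(u)=\sum_{B\ni u}y(B)$, we have
$$s(uv)=c(uv)-\pi(u)-\pi(v)+2\sum_{B\ni u,v}y(B).\tag{1}$$
The last sum is empty when $u$ and $v$ lie in different nodes.

**Lemma 1.** *Given a structure on $U$ with a single node, and any $v\in U$, a minimum cost perfect matching on $U-v$ can be found in time $O(n^2)$.*

*Proof.* For a blossom $B$ and $u\in B$, define $M(B,u)$ recursively. It is empty if $B=\{u\}$. Otherwise, rotate the numbering of the children so that $u\in B_1$, and put $u_1=u$. The edges $e_2,e_4,\dots,e_{k-1}$ have exactly one end $u_i$ in each $B_i$ with $i\ge2$. Let $M(B,u)$ consist of these edges and of $M(B_1,u_1),\dots,M(B_k,u_k)$.

By induction, $M(B,u)$ is a perfect matching on $B-u$ made of tight edges. Also by induction, a descendant $D$ of $B$ is left by none of its edges if $u\in D$, and by exactly one otherwise. Indeed, let $D\subseteq B_i$. If $u_i\notin D$, the one edge comes from $M(B_i,u_i)$. If $u_i\in D$, the only candidate is the chosen cycle edge at $u_i$, which exists exactly when $i\ge2$.

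Now let $N$ be any perfect matching on $U-v$, and let $\ell(B)$ be the number of its edges that leave $B$. For a single vertex, $\ell$ is $0$ at $v$ and $1$ elsewhere. A proper blossom not containing $v$ has $\ell(B)\ge1$, because it is odd. So (A) and (B) give
$$c(N)=\sum_{e\in N}s(e)+\sum_B \ell(B)\,y(B)\ \ge\sum_{B\not\ni v}y(B).\tag{2}$$
Equality holds for $N=M(U,v)$. The recursion visits $O(n)$ blossoms and spends time $O(n)$ on each. QED.

**4. The Search.** By Lemma 1, our task is to build a one-node structure on all of $K$. Begin with $U=\{r\}$ and $y(r)=0$. A *search* turns a one-node structure on $U$ into a one-node structure on $U\cup\{a,b\}$, for any two new vertices $a,b$. The algorithm makes $(n-1)/2$ searches.

A search keeps a set $F$ of edges, subject to one further condition.

- **(C)** The edges of $F$ are tight and form a forest on the nodes. One component, the *tree*, has its nodes labelled *outer* or *inner*. Each tree edge joins an outer node to an inner node, and each inner node has degree two. Every other component is a *pair* of nodes joined by one edge. The nodes in pairs are called *free*.

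**Start.** Add $a$ as a node, with $y(a)=\min_{u\in U}\,(c(ua)-\pi(u))$. An edge attaining the minimum is tight; let $F$ consist of this edge, so that $U$ and $a$ form a pair. Then add $b$ as a node, with $y(b)=\min_{u\in U\cup\{a\}}(c(ub)-\pi(u))$. The tree is the single outer node $b$. Conditions (A)–(C) hold.

As long as there is more than one node, the search adjusts $y$ and then takes one step.

**Adjust.** Let $\delta\ge0$ be the least of the following numbers:

1. $s(e)$, for an edge $e$ joining an outer node to a free node;
2. $s(e)/2$, for an edge $e$ joining two outer nodes;
3. $y(B)$, for a proper inner node $B$.

Add $\delta$ to $y$ on each outer node, and subtract $\delta$ from $y$ on each inner node.

The list is not empty. The tree always has an outer node, and some other node is outer or free, since an inner node has two outer neighbours. As $K$ is complete, an edge joins the two.

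The adjustment does not change the slack of an edge inside a node, or of an edge of $F$. The only slacks that fall are those of types 1 and 2, by $\delta$ and $2\delta$ respectively. So the choice of $\delta$ preserves (A)–(C).

Now take one item that attained the minimum. It is a tight edge $e$ or a node with $y(B)=0$, and its type determines the step.

**Grow (type 1).** Add $e$ to $F$. Label the free node that it meets inner, and that node's partner outer. The new inner node has degree two, so (C) holds.

**Shrink (type 2).** The tree path between the two outer nodes has even length, so $e$ closes it into an odd cycle. Make this the cycle of a new outer node $B$, with $y(B)=0$, and remove the path's edges from $F$. Each inner node of the path had both its tree edges on the path. Hence the tree edges leaving $B$ come from outer children and lead to inner nodes, and (C) holds.

**Expand (type 3).** Delete $B$, so that its children become nodes. Let the two tree edges at $B$ end in the children $P$ and $Q$. The cycle of $B$ splits into two paths from $P$ to $Q$, one of even length and one of odd length. (If $P=Q$, these are the path with no edges and the whole cycle.) Add the even path to $F$, labelling its nodes inner, outer, …, inner. Add the second, fourth, … edges of the odd path to $F$; they divide its interior nodes into pairs. All these edges are tight by (B), and each new inner node has degree two, so (C) holds.

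A blossom has $y=0$ when a step creates or deletes it. So the steps change no slack and no value of $\pi$, and they preserve (A) and (B).

Call a vertex *outer* if it lies in an outer node.

**Lemma 2.** *A search ends after at most $3n/2$ steps. During it, each vertex becomes outer at most once, and each blossom becomes a node at most once and a child at most once.*

*Proof.* An outer node keeps its label until it is absorbed into a larger outer node. Hence outer vertices stay outer, and a blossom formed in this search is not expanded in it. Each grow or shrink step makes some new vertex outer, so there are at most $n$ such steps. Each expand step deletes a proper blossom that was present at the start, so there are fewer than $n/2$ of those. Finally, a blossom that ceases to be a node is either deleted or becomes a child of a new blossom, where it stays for the rest of the search. QED.

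Table I traces the algorithm on the graph with three edges, of weights $w(12)=6$ and $w(13)=w(24)=4$. Lemma 1, applied to the last blossom with $v=r$, gives the matching $\{13,24\}$.

| Search | $\delta$ | Action | $y(r),y(1),y(2),\dots$ afterwards |
|---|---|---|---|
| 1 | | Start with $a=1$, $b=2$, $F=\{r1\}$ | $0,0,-6$ |
| | 0 | Grow by edge $12$ | unchanged |
| | 3 | Shrink $r,1,2$ into $B$ | $3,-3,-3$ |
| 2 | | Start with $a=3$, $b=4$, $F=\{r3\}$ | $3,-3,-3,-3,-3$ |
| | 0 | Grow by edge $r4$ | unchanged |
| | 0 | Expand $B$; now $r$ is inner and $1,2$ are a pair | unchanged |
| | 2 | Grow by edge $13$ | $1,-3,-3,-1,-1$ |
| | 0 | Shrink $r,3,1,2,4$ | unchanged |

*Table I. A complete run.*

**5. A Data Structure for Edges.** To find $\delta$ without examining every edge, we store $\pi$ and two arrays.

**Definition 3.** For a blossom $B$ and any vertex $v$ of $K$ outside $B$, whether inserted or not, $\mathrm{NEAR}[B,v]$ is an edge $uv$ with $u\in B$ that minimizes $c(uv)-\pi(u)$.

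**Definition 4.** For a node $X$, $\mathrm{BEST}[X]$ is an edge of least slack from $X$ to an outer vertex outside $X$, if there is such a vertex.

By (1), the slack of an edge between two nodes takes constant time to compute. So one pass over the nodes finds $\delta$ and an item attaining it. A free node $X$ contributes $s(\mathrm{BEST}[X])$, an outer node contributes $s(\mathrm{BEST}[X])/2$ if that edge exists, and a proper inner node contributes $y(X)$.

An adjustment leaves both arrays correct. It changes $\pi$ by the same amount throughout any blossom, and it changes the slacks of all candidates for $\mathrm{BEST}[X]$ by the same amount. Since outer vertices stay outer during a search, only three kinds of update are needed.

- **(a)** When a proper blossom $B$ is formed, choose each $\mathrm{NEAR}[B,v]$ from the edges $\mathrm{NEAR}[B_i,v]$ of its children. This takes time $O(n)$ per child. For a single vertex $u$, the entry is just $uv$.
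- **(b)** When $X$ becomes a node, and for each of the three nodes at the start of a search, choose $\mathrm{BEST}[X]$ from the edges $\mathrm{NEAR}[X,v]$ with $v$ outer and outside $X$. This takes time $O(n)$.
- **(c)** When a vertex $v$ becomes outer, compare $\mathrm{BEST}[X]$ with $\mathrm{NEAR}[X,v]$ for each node $X\not\ni v$, and keep the better edge. This takes time $O(n)$.

The entries $\mathrm{NEAR}[B,\cdot]$ are kept, from one search to the next, until $B$ is deleted. Thus the children of an expanded blossom already have theirs.

**6. Numerical Accuracy.** Gabow [5, §8] shows that his algorithm needs no fractions when the weights are even. The same holds here, by a familiar parity argument.

**Theorem 1.** *If every weight is an even integer, the algorithm computes only integers.*

*Proof.* The only division is $s(e)/2$, for an edge joining two outer nodes. Suppose that all values of $y$ so far are integers. Then (1) gives $s(uv)\equiv\pi(u)+\pi(v)\pmod 2$, so $\pi$ has the same parity at both ends of a tight edge. The vertices in the nodes of the tree are connected by tight edges, namely tree edges and cycle edges. Hence $\pi$ has the same parity on all of them, and $s(e)$ is even. QED.

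The numbers also stay small, although the unit-cost bound does not depend on this. Let $W=\max|c(e)|$. Between searches, equality in (2) shows that the optimum cost on $U-v$ is a constant minus $\pi(v)$. Two such optima differ by at most $W$, since moving one end of one edge changes which vertex is omitted. A search ends with a shrink step, so $y(U)=0$ and $\pi(u)+\pi(v)=c(uv)$ on the cycle of $U$. Thus $|\pi|\le2W$ between searches.

Within a search, $\pi(b)$ starts at magnitude $O(W)$, rises by every $\delta$, and ends at most $2W$. So the values of $\delta$ sum to $O(W)$, and $|\pi|=O(W)$ throughout. Finally, (1) applied to a cycle edge of a proper blossom $B$ shows that the nonnegative values $y(D)$ with $D\supseteq B$ sum to $O(W)$. Every $y$ and every slack therefore has magnitude $O(W)$.

**7. Efficiency.** It remains to add up the work.

**Theorem 2.** *A maximum weight matching in a graph with $V$ vertices and real edge weights can be found deterministically in time $O(V^3)$ and space $O(V^2)$, where an addition, subtraction, halving or comparison takes unit time.*

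*Proof.* The forest $F$ and the hierarchy of blossoms both have size $O(n)$. So, apart from updates (a)–(c), the start and each later iteration take time $O(n)$. This covers finding $\delta$, changing $y$ and $\pi$, tracing a path or cycle, and recomputing the node that contains each vertex.

By Lemma 2, a search has $O(n)$ iterations, and so involves $O(n)$ blossoms. By the same lemma, each blossom is charged at most once as a child in (a) and once in (b), and each vertex at most once in (c). Every charge is $O(n)$. Hence a search takes time $O(n^2)$, and all the searches take time $O(n^3)$.

They produce a one-node structure on $K$. Lemma 1 with $v=r$ gives a minimum cost perfect matching on $K-r$, and Section 2 converts it to a maximum weight matching of $G$. The storage is dominated by the costs and by NEAR, each with $O(n^2)$ entries. QED.

**8. Conclusion.** Sections 3–5 make no assumption on the signs of the costs or the order of insertion. So, on a complete graph with any real costs, each search yields a structure from which a minimum cost perfect matching on $U-v$ can be read for every $v\in U$. Proving this stronger statement by induction is what makes augmentation unnecessary.

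**References**

[1] M. O. Ball and U. Derigs, "An analysis of alternative strategies for implementing matching algorithms," *Networks* 13, pp. 517–549, 1983.

[2] M. Cygan, H. N. Gabow and P. Sankowski, "Algorithmic applications of Baur–Strassen's theorem: shortest cycles, diameter and matchings," arXiv:1204.1616, 2012.

[3] J. Edmonds, "Paths, trees, and flowers," *Canadian Journal of Mathematics* 17, pp. 449–467, 1965.

[4] J. Edmonds, "Maximum matching and a polyhedron with 0,1-vertices," *Journal of Research of the National Bureau of Standards* 69B, pp. 125–130, 1965.

[5] H. N. Gabow, "An efficient implementation of Edmonds' algorithm for maximum weight matching on graphs," Report CU-CS-075-75, University of Colorado, 1975.

[6] H. N. Gabow, "A scaling algorithm for weighted matching on general graphs," *Proceedings of the 26th IEEE Symposium on Foundations of Computer Science*, pp. 90–100, 1985.

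[7] H. N. Gabow, "Data structures for weighted matching and extensions to $b$-matching and $f$-factors," arXiv:1611.07541, 2016.

[8] H. N. Gabow and P. Sankowski, "Algebraic algorithms for $b$-matching, shortest undirected paths, and $f$-factors," arXiv:1304.6740, 2013.

[9] E. L. Lawler, *Combinatorial Optimization: Networks and Matroids*, Holt, Rinehart and Winston, 1976.

[10] A. Schrijver, *Combinatorial Optimization: Polyhedra and Efficiency*, Springer, 2003.
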